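\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}{\tilde{\bm n}}

\title{\bf The Posterior Mean of Fisher's $p$-value as a\\ Differentially Private Significance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized experiment with a confidential binary outcome can be summarized under $\epsilon$-differential privacy by adding geometric noise to the number of successes in each arm. \citet{SR2025} use these noisy counts to obtain a posterior distribution for the $p$-value of Fisher's randomization test. They treat its mean as a point estimate, and they control Type I error by a separate calibration over the unknown total number of successes. We ask whether the posterior mean is already a valid $p$-value. Under the uniform prior it is not, and its Type I error can approach one. The answer changes when the prior weight of the two extreme counts in each arm is multiplied by $1/(1-e^{-\epsilon})$. With $n$ subjects, the Type I error at any level $\alpha\le1/2$ is then at most $\alpha\{1+O(\log^2(1/\alpha)/n)\}$, with an explicit constant that is uniform over the allocation, the number of successes and $\epsilon\le1$. No smaller weight works, and the order of the error term is attained. For matched pairs the error term vanishes, and the result extends to all positive log-concave noise distributions on the integers. This also gives a Clopper--Pearson interval with guaranteed coverage when the sample size itself is confidential.
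\end{abstract}

\section{Introduction}\label{sec1}

The Fisher randomization test (FRT) is attractive because its $p$-value is valid in any experiment, however small or unbalanced, and however rare the outcome \citep{Fisher1935}. For a binary outcome, this validity comes from conditioning on the total number of successes. When outcomes are confidential and the counts are released under differential privacy (DP) \citep{DMNS2006}, the total is no longer available. It becomes a nuisance parameter.

\citet{SR2025} address this setting with a method called DP-FRT-Bayes, which places a prior on the confidential counts and computes the posterior distribution of the confidential $p$-value. They recommend the uniform prior as a default and the posterior mean as a point estimate. To obtain a significance test, they simulate a null distribution for each possible total and use a least favorable threshold. A reader who is shown a posterior mean of $0.03$, though, is likely to compare it with $0.05$ directly. We study whether that comparison controls the Type I error.

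Existing finite-sample guarantees for private tests are obtained in other ways. \citet{AS2018} give exact $p$-values for one binomial count with a public sample size, where there is no nuisance parameter. \citet{AW2023} optimize a simulated $p$-value over the nuisance parameters. The permutation test of \citet{KS2023} avoids such a search, but it doubles the noise scale and protects only the decision at a prespecified level. Other methods for comparing two proportions rest on large-sample theory \citep[e.g.,][]{AV2023,SL2026}. Distributions of unobserved $p$-values are studied by \citet{TG2007}. For posterior means of $p$-values, the familiar guarantee is the bound $2\alpha$ of \citet{Meng1994}. It holds on average over a prior on the null model, so it does not cover a fixed total or a prior spread over all tables.

The nearest construction to ours is the fiducial matching method of \citet{RBM2025}. It subtracts fresh noise from each released proportion, clips the result, and makes a Beta draw. Its validity is proved asymptotically, at interior parameter values. Fisher's $p$-value is itself a comparison of two Beta variables \citep{Altham1969}, so the posterior mean is also closely related to the melded $p$-values of \citet{FPB2015}. Melded procedures are not valid in general \citep[see][]{FMG2026}, although \citet{Taraldsen2026} recently proved validity for the analogous Behrens--Fisher solution. We know of no finite-sample guarantee of this kind for a pair of noisy counts.

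We give one. After a change to the prior at the extreme counts, the posterior mean is valid in completely randomized experiments up to an explicit relative error of order $\log^2(1/\alpha)/n$. The bound depends only on $\alpha$, $\epsilon$ and the total sample size. It does not deteriorate as $\epsilon\to0$, as one arm becomes small, or as the outcome becomes rare. We show that both the change to the prior and the error term are necessary. For matched pairs, validity is exact. The proofs represent the noisy counts as a point on a random lattice path and compare the times at which the path enters and leaves the rejection region.

Section~\ref{sec2} sets out the test and the privacy mechanism. Section~\ref{sec3} treats completely randomized experiments, and Section~\ref{sec4} treats matched pairs and binomial proportions. Section~\ref{sec5} evaluates the bounds numerically, and Section~\ref{sec6} lists what remains open. All proofs are in the supplement that follows the references.

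\section{Background}\label{sec2}

Section~\ref{sec:2.1} describes the confidential test, and Section~\ref{sec:2.2} describes its private counterpart.

\subsection{Fisher's Test for a Binary Outcome}\label{sec:2.1}

A completely randomized experiment (CRE) assigns $n_1\ge1$ units to treatment and $n_0\ge1$ to control, with $n=n_1+n_0$. The success counts $(n_{11},n_{01})$ in the two arms lie in $\mathcal B=\{0,\dots,n_1\}\times\{0,\dots,n_0\}$. Fisher's sharp null states that treatment changes no unit's outcome. Under this null, the total $K=n_{11}+n_{01}$ is a constant and $n_{11}$ is hypergeometric. The one-sided $p$-value of a table $(a,b)\in\mathcal B$ is
\begin{equation}\label{eq:p}
p(a,b)=\sum_{j\ge a}\binom{n_1}{j}\binom{n_0}{a+b-j}\Big/\binom{n}{a+b}.
\end{equation}

\subsection{The Geometric Mechanism and Bayesian Denoising}\label{sec:2.2}

A release satisfies $\epsilon$-DP if changing one unit's outcome changes the probability of any event by a factor of at most $e^\epsilon$. Treatment assignments are public. Put $\rho=e^{-\epsilon}$ and $c=(1-\rho)/(1+\rho)$. The Geometric mechanism \citep{GRS2012} releases
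\[
\tn=(n_{11},n_{01})+\bm\eta,\qquad \bm\eta=(\eta_1,\eta_2),\qquad \Pr(\eta_i=j)=\kappa(j)=c\rho^{|j|},\quad j\in\Z,
\]
with $\eta_1$ and $\eta_2$ independent. This release satisfies $\epsilon$-DP, as does every function of it. We write $\Pr_K$ for probability under the sharp null with total $K$, taken over both the assignment and the noise.

DP-FRT-Bayes combines a prior $\pi$ on $\mathcal B$ with the likelihood $\kappa(x_1-a)\kappa(x_2-b)$ of an observed release $x=(x_1,x_2)$. The posterior mean of the confidential $p$-value is
\begin{equation}\label{eq:mean}
\frac{\sum_{(a,b)\in\mathcal B}p(a,b)\,\pi(a,b)\,\kappa(x_1-a)\kappa(x_2-b)}{\sum_{(a,b)\in\mathcal B}\pi(a,b)\,\kappa(x_1-a)\kappa(x_2-b)}.
\end{equation}

\section{The Posterior Mean as a $p$-value}\label{sec3}

A location model suggests why \eqref{eq:mean} might be valid. Suppose a statistic $Z$ has a known null distribution and we observe $x=Z+\eta$. Under a flat prior, the posterior mean of the $p$-value is $\Pr(Z'\ge x-\eta')$, where primes denote independent copies. This equals $\Pr(Z'+\eta'\ge x)$, the exact $p$-value of the noisy statistic. The argument does not apply to a $2\times2$ table, because the counts are bounded and each imputed table has its own reference distribution. Section~\ref{sec:3.1} deals with the first obstacle, and Sections~\ref{sec:3.2} and~\ref{sec:3.3} with the second. Section~\ref{sec:3.4} considers power.

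\subsection{Prior Weight at the Extreme Counts}\label{sec:3.1}

For $w>0$, let $\bar p_w(x)$ be \eqref{eq:mean} under the prior
\[
\pi_w(a,b)\ \propto\ w^{\one(a\in\{0,n_1\})+\one(b\in\{0,n_0\})}.
\]
The uniform prior has $w=1$. We propose
\[
w^*=\frac1{1-e^{-\epsilon}},\qquad \bar p=\bar p_{w^*}.
\]
Let $\Pi$ clip each coordinate of a point of $\Z^2$ to its range in $\mathcal B$, and let $\bm\eta'$ be an independent copy of $\bm\eta$. Lemma~\ref{lem:post} shows that this posterior is easy to sample.

\begin{lemma}\label{lem:post}
Under $\pi_{w^*}$, the posterior distribution of the counts given $\tn=x$ is the distribution of $\Pi(\Pi x-\bm\eta')$. If $x\in\mathcal B$ and each coordinate of $x$ is at distance at least $d$ from both ends of its range, then $|\bar p(x)-\bar p_1(x)|\le2\rho^d$.
\end{lemma}

The two priors therefore agree in practice when all four cells are large. Proposition~\ref{prop:prior} shows that they can behave very differently when the outcome is rare and the design is unbalanced.

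\begin{proposition}\label{prop:prior}
Fix $\epsilon>0$ and $n_1\ge2$, take $K=0$, and let $n_0\to\infty$.
\begin{enumerate}
\item[(i)] If $w<w^*$, there is $\alpha\in(0,1/2)$ such that $\liminf\Pr_0(\bar p_w(\tn)\le\alpha)>\alpha$.
\item[(ii)] Let $j\ge0$ be an integer and $\alpha>(1-\rho)\rho^j/(1+\rho-\rho^{j+1})$. For all sufficiently large $n_1$,
\[
\liminf{\Pr}_0(\bar p_1(\tn)\le\alpha)\ge
\begin{cases}1,&j=0,\\ \rho^j/(1+\rho),&j\ge1.\end{cases}
\]
\end{enumerate}
\end{proposition}

In particular, the worst-case Type I error under the uniform prior is one whenever $\epsilon\le\alpha$. This does not affect the calibrated tests of \citet{SR2025}, which are valid under any prior.

\subsection{Type I Error Control}\label{sec:3.2}

Theorem~\ref{thm:cre} is our main result for the CRE.

\begin{theorem}\label{thm:cre}
For all $n_1,n_0\ge1$, $K\in\{0,\dots,n\}$, $\epsilon>0$ and $\alpha\in(0,1/2]$,
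\begin{equation}\label{eq:main}
{\Pr}_K(\bar p(\tn)\le\alpha)\le\alpha\left\{1+\frac{C_\epsilon(\Lambda^2+2\Lambda+2)}{n}\right\},
\qquad C_\epsilon=\frac{8(e^{2\epsilon}-1)(1-e^{-\epsilon})}{\epsilon^2},
\end{equation}
where $\Lambda=\log(1/\alpha)$. The bound also holds with the smaller value
\begin{equation}\label{eq:Lambda}
\Lambda=\max\left\{0,\ \log\frac{n_1}{n(1+\rho)^2\alpha}\right\}.
\end{equation}
\end{theorem}

The constant $C_\epsilon$ increases with $\epsilon$, tends to $16$ as $\epsilon\to0$, and is below $33$ for $\epsilon\le1$. Since the bound is explicit, it can be absorbed into the reported value. Define
\[
\psi(t)=t\left[1+\frac{C_\epsilon}{n}\left\{\log^2(1/t)+2\log(1/t)+2\right\}\right],\qquad 0<t\le1.
\]

\begin{corollary}\label{cor:valid}
For every design, $K$ and $\epsilon$, and every $\alpha\in(0,1/2]$, we have $\Pr_K\{\psi(\bar p(\tn))\le\alpha\}\le\alpha$.
\end{corollary}

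Thus one evaluation of \eqref{eq:mean} gives a test that is valid in finite samples at all levels up to $1/2$. The analyst does not simulate a null distribution or search over $K$. A two-sided version is obtained by doubling the smaller of the two one-sided values.

\subsection{Sharpness of the Bound}\label{sec:3.3}

By Theorem~\ref{thm:cre}, the relative excess in Type I error tends to zero, uniformly in the design, $K$ and $\epsilon\le1$, whenever $\log(1/\alpha)=o(\sqrt n)$. Theorem~\ref{thm:sharp} shows that this range of levels cannot be extended.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ through even integers, with $n_1=n_0=K=n/2$. Suppose $\log(1/\alpha_n)/\sqrt n\to\lambda\in(0,\infty)$, and take $\epsilon_n=20\log(1/\alpha_n)/n$. Then
\[
\liminf_{n\to\infty}\frac{\Pr_K(\bar p(\tn)\le\alpha_n)}{\alpha_n}\ \ge\ r(\lambda)
=\int_{-\lambda}^{\lambda}\left(\int_{\xi-\lambda}^{\xi+\lambda}e^{-u^2/2}\,du\right)^{-1}d\xi\ >\ 1.
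\]
Moreover, $r(\lambda)=1+\lambda^2/3+O(\lambda^4)$ as $\lambda\to0$, and $r(\lambda)\to\infty$ as $\lambda\to\infty$.
\end{theorem}

Along the same sequence, \eqref{eq:main} bounds the limiting ratio by $1+16\lambda^2$. For small $\lambda$, the upper and lower bounds on the excess therefore agree up to a constant factor. It also follows that no fixed multiple of $\bar p$, such as $2\bar p$, is valid for all CREs, budgets and levels.

\subsection{Comparison with an Analyst Who Knows the Total}\label{sec:3.4}

We next check that the test is not wasteful. Let $T(x)=x_1/n_1-x_2/n_0$ be the noisy difference in proportions. An analyst who knew $K$ could compute its exact $p$-value, $p^{\rm or}_K(x)=\Pr_K\{T(\tn)\ge T(x)\}$. Worst-case calibration of $T$ replaces this number by its maximum over $K$.

\begin{proposition}\label{prop:oracle}
Let $n\to\infty$ with $n\epsilon\to\infty$ and with $n_1/n$ converging to a point of $(0,1)$. Suppose $n_{11}/n_1$ and $n_{01}/n_0$ converge in probability to the same $\theta\in(0,1)$. Then
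\[
\bar p(\tn)-p^{\rm or}_{n_{11}+n_{01}}(\tn)\to0\quad\text{in probability}.
\]
Under the sharp null, $\bar p(\tn)$ converges in distribution to the uniform distribution on $(0,1)$.
\end{proposition}

The assumptions cover local alternatives. They also cover budgets between the orders $1/n$ and $1/\sqrt n$, where the privacy noise dominates the variation due to randomization.

\section{Exact Inference for Matched Pairs and Proportions}\label{sec4}

In a matched-pair experiment, let $A$ count the pairs in which only the treated unit has a success, and let $B$ count those in which only the control unit does. Changing one outcome changes one of these counts by one, so the Geometric mechanism applied to $(A,B)$ satisfies $\epsilon$-DP. Under the sharp null, $K=A+B$ is a confidential constant and $A\sim\mathrm{Binom}(K,1/2)$.

More generally, let $A\sim\mathrm{Binom}(K,\theta)$ with $\theta\in(0,1)$, let $B=K-A$, and release $\tn=(A,B)+\bm\eta$. We now allow $\eta_1$ and $\eta_2$ to be independent with any positive log-concave mass functions $\kappa_1$ and $\kappa_2$ on $\Z$. Examples include geometric and discrete Gaussian noise \citep{CKS2020}. In this setting, $\mathcal B=\{0,1,\dots\}^2$, the map $\Pi$ takes positive parts, and
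\[
p(a,b)=\Pr\{\mathrm{Binom}(a+b,\theta)\ge a\},\qquad \hat p(x)=\E\,p\{\Pi(x-\bm\eta')\}.
\]
For geometric noise, $\bar p(x)=\hat p(\Pi x)$ is the posterior mean under the improper prior that is flat except for a factor $w^*$ at each zero count. This follows as in Lemma~\ref{lem:post}.

\begin{theorem}\label{thm:binom}
For all $K\ge0$, $\theta\in(0,1)$ and $\alpha\in(0,1)$, we have $\Pr(\hat p(\tn)\le\alpha)\le\alpha$. For geometric noise and $\alpha\le1/2$, we also have $\Pr(\bar p(\tn)\le\alpha)\le\alpha$.
\end{theorem}

Inverting the test gives an analogue of the interval of \citet{CP1934}. Given $\tn$, draw $(m_1,m_2)=\Pi(\tn-\bm\eta')$, and then draw
\[
\Theta_L\sim\mathrm{Beta}(m_1,m_2+1),\qquad\Theta_U\sim\mathrm{Beta}(m_1+1,m_2),
\]
with $\Theta_L=0$ if $m_1=0$ and $\Theta_U=1$ if $m_2=0$.

\begin{corollary}\label{cor:ci}
Let $\theta_L$ be the $\alpha/2$ quantile of $\Theta_L$ and $\theta_U$ the $1-\alpha/2$ quantile of $\Theta_U$, both given $\tn$. Then $\Pr(\theta_L\le\theta\le\theta_U)\ge1-\alpha$ for all $K\ge0$ and $\theta\in(0,1)$.
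\end{corollary}

The interval does not use $K$. It therefore applies when privacy is defined by adding or removing a record, so that the sample size is confidential. For that setting, \citet{ABJ2024} provide large-sample theory and Bayesian computation.

\section{Numerical Illustrations}\label{sec5}

Table~\ref{tab} evaluates \eqref{eq:main}, with $\Lambda$ from \eqref{eq:Lambda}, for two designs used by \citet{SR2025}: their largest simulation design and the ADAPTABLE trial. The entries are upper bounds that hold for every $K$, not simulated error rates.

\begin{table}[ht]
\centering
\caption{Upper bounds on the Type I error of the rule $\bar p\le0.05$, rounded up.}\label{tab}
\begin{tabular}{lccc}
\toprule
$(n_1,n_0)$&$\epsilon=0.2$&$\epsilon=0.5$&$\epsilon=1$\\
\midrule
$(500,500)$&0.0549&0.0571&0.0632\\
$(7536,7540)$&0.0504&0.0505&0.0509\\
\bottomrule
\end{tabular}
\end{table}

The ADAPTABLE success counts are $569$ and $590$. For any release within $60$ of each count and any $\epsilon\ge0.2$, Lemma~\ref{lem:post} gives $|\bar p-\bar p_1|\le2e^{-100}$. In that analysis, the posterior mean under the uniform prior is numerically the same as $\bar p$.

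For a contrasting case, take $\epsilon=0.2$ and $j=5$ in Proposition~\ref{prop:prior}(ii). The condition holds for $\alpha\ge0.044$, and $\rho^5/(1+\rho)>0.20$. With no events and a sufficiently unbalanced design, a nominal 5\% test under the uniform prior rejects more than 20\% of the time.

\section{Discussion}\label{sec6}

With the endpoint weight $1/(1-e^{-\epsilon})$, a single number serves both as a Bayesian estimate of the confidential $p$-value and as a $p$-value for the sharp null. The second reading is exact for matched pairs. For a CRE it requires the small adjustment in Corollary~\ref{cor:valid}.

Theorem~\ref{thm:sharp} shows that some adjustment is needed, but its examples involve very small levels. We have not determined whether the unadjusted test ever exceeds a conventional level such as $0.05$, and the constants $1/3$ and $16$ leave room for improvement. Our CRE bound is specific to geometric noise. Finally, all of our results concern a single release. They do not cover a second release that is requested because the first was inconclusive, as in the sequential procedure of \citet{SR2025}.

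\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplemental Material}\end{center}

Section~\ref{sec:path} proves an inequality for shifted lattice paths that applies to both designs. Section~\ref{sec:compare} supplies the extra estimate needed for the CRE. Section~\ref{sec:proofs} proves the results of the main text.

\section{An Inequality for Shifted Lattice Paths}\label{sec:path}

In this section, $\kappa_1$ and $\kappa_2$ are arbitrary positive log-concave mass functions on $\Z$ unless stated otherwise.

\subsection{The Path Representation}

For the CRE, list the units in a uniformly random order, and let $X_s=(A_s,B_s)$ count the treated and control units among the first $s$. For the binomial model, put $n=n_1=n_0=\infty$, and let $X_s$ count the successes and failures in the first $s$ of a sequence of independent trials. Take the path independent of $\bm\eta$. In both cases, $\tn$ has the distribution of $X_K+\bm\eta$. Each step of the path is either \emph{horizontal}, $e_1=(1,0)$, or \emph{vertical}, $e_2=(0,1)$.

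Extend the path to all $s\in\Z$ by $X_s=(0,s)$ for $s<0$ and, in the CRE, by $X_s=(s-n_0,n_0)$ for $s>n$. Then $A_s+B_s=s$ for every $s$. For $(a,b)\in\Z^2$ and $x\in\Z^2$, define
\[
p^\circ(a,b)=\Pr(A_{a+b}\ge a),\qquad q(x)=\E\,p^\circ(x-\bm\eta').
\]
We have $p^\circ=p$ on $\mathcal B$. Since $A_{s+1}-A_s\in\{0,1\}$, both $p^\circ$ and $q$ are nonincreasing in the first coordinate and nondecreasing in the second.

\begin{lemma}\label{lem:reduce}
For all $x$, we have $q(x)\le\E\,p\{\Pi(x-\bm\eta')\}$. For geometric noise and $\alpha\le1/2$, the inequality $\bar p(x)\le\alpha$ implies $q(x)\le\alpha$.
\end{lemma}

\begin{proof}
If $y_1\le0$ or $y_2\ge n_0$, then $p(\Pi y)=1$. Otherwise, clipping can only lower $y_1$ and raise $y_2$. Hence $p^\circ(y)\le p(\Pi y)$ for all $y$, which gives the first claim.

For the second, Lemma~\ref{lem:post} gives $\bar p(x)=\E\,p\{\Pi(\Pi x-\bm\eta')\}$. If $x_1\le0$ or $x_2\ge n_0$, the integrand equals one with probability at least $1/(1+\rho)>1/2$, so $\bar p(x)>\alpha$. Otherwise, $\bar p(x)\ge q(\Pi x)\ge q(x)$.
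\end{proof}

\subsection{The Time at Which an Edge Is Crossed}

For $z\in\Z^2$ and $s\in\Z$, let
\begin{align*}
H_z(s)&=\Pr(X_s+\bm\eta=z,\ X_{s+1}-X_s=e_1),\\
V_z(s)&=\Pr(X_s+\bm\eta=z,\ X_{s+1}-X_s=e_2).
\end{align*}
For fixed $z$, these events are disjoint as $s$ varies. Note that $H_z(s)=0$ for $s<0$ and $V_z(s)=0$ for $s\ge n$. Both functions are positive on $\mathcal I=\{s:0\le s<n\}$. Let $h_z$ and $v_z$ be the probability distributions on $\mathcal I$ proportional to $H_z$ and $V_z$. We write $h_z[0,K)$ and $v_z[0,K)$ for their masses on $\{0,\dots,K-1\}$.

In the binomial model,
\begin{equation}\label{eq:Vbin}
V_z(s)=(1-\theta)\,s!\sum_{a+b=s}\frac{\theta^a(1-\theta)^b}{a!\,b!}\kappa_1(z_1-a)\kappa_2(z_2-b),\qquad H_z(s)=\frac{\theta}{1-\theta}V_z(s),
\end{equation}
for $s\in\mathcal I$. In the CRE,
\begin{equation}\label{eq:Vcre}
V_z(s)=\frac{n_0}{n}\binom{n-1}{s}^{-1}\sum_{a+b=s}\binom{n_1}{a}\binom{n_0-1}{b}\kappa_1(z_1-a)\kappa_2(z_2-b).
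\end{equation}
The formula for $H_z(s)$ has $n_1/n$ in front and $\binom{n_1-1}{a}\binom{n_0}{b}$ in the sum.

\begin{lemma}\label{lem:mono}
The quantity $v_z[0,K)$ is nonincreasing in each coordinate of $z$.
\end{lemma}

\begin{proof}
We use the standard fact that convolution with a log-concave sequence preserves likelihood ratio order \citep{Karlin1968}. By \eqref{eq:Vbin} and \eqref{eq:Vcre}, up to a factor depending only on $s$, we can write $V_z=u*g$ and $V_{z+e_1}=u'*g$. Here $g$ is log-concave with interval support, and $u'(a)/u(a)=\kappa_1(z_1+1-a)/\kappa_1(z_1-a)$ is nondecreasing in $a$. For $r<s$,
\begin{multline*}
(u*g)(r)(u'*g)(s)-(u*g)(s)(u'*g)(r)\\
=\sum_{a<a'}\{u(a)u'(a')-u(a')u'(a)\}\{g(r-a)g(s-a')-g(r-a')g(s-a)\}\ge0.
\end{multline*}
Thus $v_{z+e_1}/v_z$ is nondecreasing, and $v_{z+e_1}$ is stochastically larger than $v_z$. The second coordinate is treated in the same way.
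\end{proof}

\subsection{Entries into and Exits from the Rejection Region}

Let $S=\eta_1+\eta_2$ and $W_\sigma=X_{\sigma-S}+\bm\eta$ for $\sigma\in\Z$. This is the point of the shifted path whose coordinates sum to $\sigma$. Writing $W_{\sigma,1}$ for its first coordinate, we have
\[
X_K+\bm\eta=W_{K+S},\qquad q(j,\sigma-j)=\Pr(W_{\sigma,1}\ge j).
\]
So $q(W_\sigma)$ is a valid $p$-value for each fixed $\sigma$. The difficulty is that the index $K+S$ depends on the noise.

Fix $\alpha\in(0,1)$ and define
\[
t_\sigma=\min\{j:\Pr(W_{\sigma,1}\ge j)\le\alpha\},\qquad J_\sigma=\one(W_{\sigma,1}\ge t_\sigma),\qquad q_\sigma=\E J_\sigma\le\alpha.
\]
Since $W_{\sigma+1,1}-W_{\sigma,1}\in\{0,1\}$, we also have $t_{\sigma+1}-t_\sigma\in\{0,1\}$. Hence both coordinates of
\[
y_\sigma=(t_{\sigma+1}-1,\ \sigma-t_\sigma)
\]
are nondecreasing in $\sigma$. Let $\mathcal E=\{\sigma:t_{\sigma+1}=t_\sigma\}$, and for $\sigma\in\mathcal E$ put $f_\sigma=\sum_{s\in\mathcal I}H_{y_\sigma+e_2}(s)$.

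\begin{lemma}\label{lem:flux}
For $\sigma\in\mathcal E$, we have $f_\sigma\le q_{\sigma+1}-q_\sigma$. For every integer $K$ with $0\le K\le n$,
\begin{equation}\label{eq:flux}
\Pr\{q(X_K+\bm\eta)\le\alpha\}\le\alpha+\sum_{\sigma\in\mathcal E}f_\sigma\big(h_{y_\sigma+e_2}[0,K)-v_{y_\sigma}[0,K)\big)_+.
\end{equation}
\end{lemma}

\begin{proof}
The left side is $\E J_{K+S}$. Put $\Delta_\sigma=\E\{(J_{\sigma+1}-J_\sigma)\one(\sigma-S<K)\}$. By telescoping, $q_{-M}+\sum_{\sigma=-M}^{M-1}\Delta_\sigma$ is the expectation of $J$ at the index $K+S$ clipped to $[-M,M]$. It converges to $\E J_{K+S}$ as $M\to\infty$. Let $\omega_\sigma=v_{y_\sigma}[0,K)$, which is nonincreasing in $\sigma$ by Lemma~\ref{lem:mono}.

If $\sigma\notin\mathcal E$, the path can only leave the rejection region at this step. It does so exactly when $W_\sigma=y_\sigma$ and the step is vertical. Therefore $q_\sigma-q_{\sigma+1}=\sum_{s<n}V_{y_\sigma}(s)$, and
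\[
\Delta_\sigma=-\sum_{s<0}V_{y_\sigma}(s)-\omega_\sigma\sum_{s\in\mathcal I}V_{y_\sigma}(s)\le(q_{\sigma+1}-q_\sigma)\,\omega_\sigma.
\]

If $\sigma\in\mathcal E$, the path can only enter. It does so exactly when $W_\sigma=y_\sigma+e_2$ and the step is horizontal. Therefore $q_{\sigma+1}-q_\sigma=\sum_{s\ge0}H_{y_\sigma+e_2}(s)\ge f_\sigma$, and
\[
\Delta_\sigma=f_\sigma h_{y_\sigma+e_2}[0,K)\le(q_{\sigma+1}-q_\sigma)\,\omega_\sigma+f_\sigma\big(h_{y_\sigma+e_2}[0,K)-\omega_\sigma\big)_+.
\]

Finally, summation by parts gives
\[
q_{-M}+\sum_{\sigma=-M}^{M-1}(q_{\sigma+1}-q_\sigma)\omega_\sigma
=q_{-M}(1-\omega_{-M})+\sum_{\sigma=-M+1}^{M-1}q_\sigma(\omega_{\sigma-1}-\omega_\sigma)+q_M\omega_{M-1}.
\]
The right side is a convex combination of the numbers $q_\sigma$, so it is at most $\alpha$.
\end{proof}

\section{Crossing Times under Complete Randomization}\label{sec:compare}

Under sampling without replacement, the direction of a step depends on the past, and the terms in \eqref{eq:flux} can be positive. Lemma~\ref{lem:ratio} limits this effect. Take geometric noise, fix $z\in\Z^2$, and put $F(a)=\kappa(z_1-a)$ and $G(b)=\kappa(z_2-b)$. For $s\in\mathcal I$, define
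\begin{align*}
L(s)&=\sum_{a+b=s}\binom{n_1}{a}\binom{n_0-1}{b}F(a)G(b),\\
R(s)&=\sum_{a+b=s}\binom{n_1-1}{a}\binom{n_0}{b}F(a)G(b-1).
\end{align*}
Then
\begin{equation}\label{eq:LR}
V_z(s)=\frac{n_0}{n}\binom{n-1}{s}^{-1}L(s),\qquad H_{z+e_2}(s)=\frac{n_1}{n}\binom{n-1}{s}^{-1}R(s).
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $\delta=2(\rho^{-2}-1)/n$. On $\mathcal I$, we have $R\le L/\rho$, and $(1+\delta)^sR(s)/L(s)$ is nondecreasing.
\end{lemma}

\begin{proof}
We use only that $\phi(a)=F(a+1)/F(a)$ and $\gamma(b)=G(b+1)/G(b)$ are nonincreasing with values in $[\rho,1/\rho]$.

Write $N_{ab}=\binom{n_1-1}{a}\binom{n_0-1}{b}$. By Pascal's rule,
\begin{align*}
L(s)&=\sum_{a+b=s}N_{ab}F(a)G(b)+\sum_{a+b=s-1}N_{ab}F(a+1)G(b),\\
R(s)&=\sum_{a+b=s}N_{ab}F(a)G(b-1)+\sum_{a+b=s-1}N_{ab}F(a)G(b).
\end{align*}
Termwise comparison gives $R\le L/\rho$. For the second claim, fix $0\le s\le n-2$.

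\emph{Step 1: a coupling.} Let $L_a$ and $R_a$ be the summands in the definitions of $L(s)$ and $R(s)$, with $b=s-a$. Let $U$ and $U'$ have mass functions proportional to $L_a$ and $R_a$, respectively. We have
\[
\frac{R_a}{L_a}=\frac{n_0(n_1-a)}{n_1(n_0-b)\gamma(b-1)},\qquad
\frac{R_{a-1}}{L_a}=\frac{n_0\,a}{n_1(b+1)\phi(a-1)},
\]
where the values $0$ and $\infty$ can occur at the ends of the supports. The first ratio is nonincreasing in $a$, and the second is nondecreasing. Thus $U$ lies stochastically between $U'$ and $U'+1$. Under the quantile coupling, $U-U'\in\{0,1\}$.

\emph{Step 2: growth rates.} Writing $s+1=a+b$ in the sums for $L(s+1)$ and $R(s+1)$ gives
\[
(s+1)\frac{L(s+1)}{L(s)}=\E Q,\qquad(s+1)\frac{R(s+1)}{R(s)}=\E Q',
\]
where
\begin{align*}
Q&=(n_1-U)\phi(U)+(n_0-1-s+U)\gamma(s-U),\\
Q'&=(n_1-1-U')\phi(U')+(n_0-s+U')\gamma(s-U'-1).
\end{align*}
All four coefficients are nonnegative. If $U=U'+1$, then $Q-Q'=(n_1-U)\{\phi(U)-\phi(U-1)\}\le0$. If $U=U'$ and $b=s-U$, then
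\[
Q-Q'=\phi(U)-\gamma(b-1)+(n_0-1-b)\{\gamma(b)-\gamma(b-1)\}\le\rho^{-1}-\rho.
\]
Also, $Q'\ge(n-1-s)\rho$. Hence
\begin{equation}\label{eq:growth}
\frac{L(s+1)R(s)}{L(s)R(s+1)}=\frac{\E Q}{\E Q'}\le1+\frac{\rho^{-2}-1}{n-1-s}.
\end{equation}

\emph{Step 3: reflection.} Form $L^*$ and $R^*$ from the group sizes $(n_1^*,n_0^*)=(n_0,n_1)$ and the functions $F^*(a)=G(n_0-1-a)$ and $G^*(b)=F(n_1-1-b)$. These functions have the property stated at the start of the proof. Reversing both summation indices gives $L^*(s)=R(n-1-s)$ and $R^*(s)=L(n-1-s)$. Applying \eqref{eq:growth} to $(L^*,R^*)$ at $n-2-s$ shows that the left side of \eqref{eq:growth} is also at most $1+(\rho^{-2}-1)/(s+1)$. Since $\max\{s+1,n-1-s\}\ge n/2$, it is at most $1+\delta$.
\end{proof}

\section{Proofs of the Results in the Main Text}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:post}}

\begin{proof}
As functions of $(a,b)\in\mathcal B$, the likelihoods of $x$ and $\Pi x$ are proportional, as observed by \citet{SR2025}. We may therefore assume $x\in\mathcal B$. The first coordinate of $\Pi(x-\bm\eta')$ equals an interior value $a$ with probability $\kappa(x_1-a)$. It equals $0$ with probability $\sum_{j\ge x_1}\kappa(j)=w^*\kappa(x_1)$, and $n_1$ with probability $w^*\kappa(x_1-n_1)$. These probabilities are proportional to the prior times the likelihood. The second coordinate is independent and is treated in the same way.

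Under the uniform prior, the posterior is the distribution of $x-\bm\eta'$ conditioned to lie in $\mathcal B$. Since $0\le p\le1$,
\[
|\bar p(x)-\bar p_1(x)|\le\Pr(x-\bm\eta'\notin\mathcal B)\le\frac{4\rho^{d+1}}{1+\rho}\le2\rho^d.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prior}}

\begin{proof}
We have $p(0,b)=1$. For $a\ge1$, Markov's inequality gives $p(a,b)\le(a+b)n_1/n$, which tends to zero. For fixed $x$, the posterior probability of the control count $b$ is $O(\rho^b)$, uniformly in $n_0$. Hence $\bar p_w(x)$ converges to the posterior probability that $a=0$. This limit is
\[
g_w(k)=\frac{w\rho^k}{w(\rho^k+\rho^{n_1-k})+\sum_{a=1}^{n_1-1}\rho^{|k-a|}},
\]
where $k$ is $x_1$ clipped to $[0,n_1]$. When $K=0$, we have $\tn=\bm\eta$. By Fatou's lemma, the lower limit of the Type I error is at least $\Pr\{g_w(k)<\alpha\}$, with $k$ the clipped value of $\eta_1$.

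For (i), $g_w(n_1)$ is strictly increasing in $w$, and $g_{w^*}(n_1)=\rho^{n_1}/(1+\rho)=\Pr(\eta_1\ge n_1)<1/2$. Take any $\alpha$ strictly between $g_w(n_1)$ and $g_{w^*}(n_1)$.

For (ii), $g_1(k)=1/\sum_{a=0}^{n_1}\rho^{|k-a|-k}$ is nonincreasing in $k$, and $g_1(j)\to(1-\rho)\rho^j/(1+\rho-\rho^{j+1})$ as $n_1\to\infty$. For large $n_1$, the lower limit is therefore at least $\Pr(k\ge j)$, which is the stated value.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cre} and Corollary~\ref{cor:valid}}

\begin{proof}[Proof of Theorem~\ref{thm:cre}]
Let $\beta\ge\max\{\alpha,n_1/(n(1+\rho)^2)\}$ and $\Lambda=\log(\beta/\alpha)$. The two versions of the theorem correspond to $\beta=1$ and to the smallest allowed $\beta$. By Lemmas~\ref{lem:reduce} and~\ref{lem:flux}, it suffices to bound the sum in \eqref{eq:flux}. Fix $\sigma\in\mathcal E$, and write $z=y_\sigma$, $f=f_\sigma$, $h=h_{z+e_2}$ and $v=v_z$. Note that $z_1+z_2=\sigma-1$. Let $\tau\sim h$ and $\tau'\sim v$ be independent.

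\emph{Step 1: the probability of entry.} For $x=(t_\sigma,\sigma-t_\sigma)$, we have $q_\sigma=q(x)$ and $q_{\sigma+1}=q(x+e_2)$. Since $\kappa(j)\ge\rho\kappa(j+1)$, we have $q(x)\ge\rho\,q(x+e_2)$. By Lemma~\ref{lem:flux}, $f\le(1-\rho)q_{\sigma+1}\le(1-\rho)\alpha$. We can therefore write
\[
f=\beta(1-\rho)e^{-\ell},\qquad\ell\ge\Lambda\ge0.
\]

\emph{Step 2: comparison of the two times.} For $r<s$, Lemma~\ref{lem:ratio} gives
\[
v(r)h(s)\ge(1+\delta)^{-(s-r)}h(r)v(s)\ge\{1-\delta(s-r)\}h(r)v(s).
\]
Consequently,
\begin{equation}\label{eq:pair}
h[0,K)-v[0,K)=\sum_{r<K\le s}\{h(r)v(s)-v(r)h(s)\}\le\delta\,\E\{(\tau'-\tau)\one(\tau<K\le\tau')\}.
\end{equation}

\emph{Step 3: tails of the two times.} We have $\kappa(i)\kappa(j)\le c^2\rho^{|i+j|}$. Vandermonde's identity then gives
\[
R(s)\le\binom{n-1}{s}c^2\rho^{|\sigma-s|},\qquad L(s)\le\binom{n-1}{s}c^2\rho^{|\sigma-1-s|}.
\]
By \eqref{eq:LR}, $fh(s)\le(n_1/n)c^2\rho^{|\sigma-s|}$. The inequality $R\le L/\rho$ gives $f\le(n_1/n)\rho^{-1}\sum_{r\in\mathcal I}L(r)/\binom{n-1}{r}$. So, for $s\ge\sigma$,
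\[
fv(s)\le\frac{n_1}{n\rho}\binom{n-1}{s}^{-1}L(s)\le\frac{n_1}{n}c^2\rho^{s-\sigma}.
\]
Put $Y_1=(\sigma-\tau)_+$ and $Y_2=(\tau'-\sigma)_+$. Summing the geometric series and using $(n_1/n)c^2/(1-\rho)\le\beta(1-\rho)$, we obtain $\Pr(Y_i\ge k)\le e^{\ell-\epsilon k}$ for integers $k\ge1$. Thus $\epsilon Y_i$ is stochastically at most $\ell+E_i$, where $E_1$ and $E_2$ are independent standard exponential variables.

\emph{Step 4: summation.} Let $d=K-\sigma$ if $\sigma<K$, and $d=\sigma-K+1$ otherwise. The event $\tau<K\le\tau'$ implies $Y_2\ge d$ in the first case and $Y_1\ge d$ in the second. Also, $\tau'-\tau\le Y_1+Y_2$. With $m=\max\{\ell,\epsilon d\}$, the expectation in \eqref{eq:pair} is at most
\[
\frac1\epsilon\E\{(2\ell+E_1+E_2)\one(\ell+E_2\ge\epsilon d)\}=\frac{e^{\ell-m}(\ell+m+2)}{\epsilon}\le\frac{2e^{\ell}}{\epsilon}\,g(m),
\]
where $g(t)=(1+t)e^{-t}$ is decreasing on $[0,\infty)$. The term of \eqref{eq:flux} indexed by $\sigma$ is therefore at most $2\delta\beta(1-\rho)\epsilon^{-1}g(\max\{\Lambda,\epsilon d\})$. Each $d\ge1$ arises from at most two values of $\sigma$, so the whole sum is at most
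\[
\frac{4\delta\beta(1-\rho)}{\epsilon^2}\int_0^\infty g(\max\{\Lambda,t\})\,dt=\frac{4\delta(1-\rho)}{\epsilon^2}\,\beta e^{-\Lambda}(\Lambda^2+2\Lambda+2).
\]
Since $\beta e^{-\Lambda}=\alpha$ and $4\delta(1-\rho)/\epsilon^2=C_\epsilon/n$, this proves \eqref{eq:main}.
\end{proof}

The stated properties of the constant follow from $C_\epsilon=32e^{\epsilon/2}\sinh(\epsilon)\sinh(\epsilon/2)/\epsilon^2$.

\begin{proof}[Proof of Corollary~\ref{cor:valid}]
We have $\psi'(t)=1+C_\epsilon\log^2(1/t)/n>0$, $\psi(0+)=0$ and $\psi(t)\ge t$. Apply Theorem~\ref{thm:cre} at the level $\psi^{-1}(\alpha)\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use two classical facts. A standardized hypergeometric variable is asymptotically normal when its variance diverges \citep{Hajek1960}. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem 4]{Hoeffding1963}.

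\begin{proof}
Write $\alpha=\alpha_n$, $\epsilon=\epsilon_n$ and $\mu=20\lambda$. Then $\epsilon\sqrt n\to\mu$ and $\rho^{n/20}=\alpha$. Let $D_s=A_s-B_s$, which has mean zero and variance $s(n-s)/(n-1)$. If $s/n\to y\in[0,1]$, then $D_s/\sqrt n$ converges in distribution to $N(0,y(1-y))$. Hoeffding's comparison gives $\E e^{2\epsilon D_s}\le e^{2\epsilon^2n}$, so the variables $e^{\epsilon D_s}$ are uniformly integrable. Hence, uniformly in $0\le s\le n$,
\begin{equation}\label{eq:mgf}
\E e^{\epsilon D_s}=\{1+o(1)\}\exp\left\{\frac{\mu^2}{8}-\frac{\mu^2}{2}\left(\frac sn-\frac12\right)^2\right\}.
\end{equation}

\emph{Step 1: points of the rejection region.} Fix $\zeta\in(0,1)$, and put
\[
b_n=\frac{c^2e^{\mu^2/8}}{1-\rho^2},\qquad I_\zeta(\xi)=\int_{|u-\xi|\le(1+\zeta)\lambda}e^{-u^2/2}\,du.
\]
For each integer $m$ with $|m|\le(1-\zeta)n/20$, let $d_m$ be the smallest integer with the parity of $n/2+m$ such that
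\begin{equation}\label{eq:dm}
b_n\rho^{d_m}\,\frac n\mu\,I_\zeta(\mu m/n)\le\frac{\alpha}{1+\zeta}.
\end{equation}
All estimates below are uniform in $m$. The ratio of the two sides of \eqref{eq:dm} lies in $[\rho^2,1]$ and so tends to one. Also, $d_m=n/20+O(\sqrt n\log n)$.

Let $x$ be the lattice point with $x_1+x_2=n/2+m$ and $x_1-x_2=d_m$. For large $n$, both coordinates are at distance at least $n/10$ from $0$ and $n/2$. We bound $\bar p(x)=\E\,p\{\Pi(x-\bm\eta')\}$.

If $x-\bm\eta'\notin\mathcal B$ or $|\eta_1'+\eta_2'|>(1+\zeta)n/20$, then $|\eta'_1|+|\eta'_2|\ge(1+\zeta)n/20$. For integers $k\ge1$,
\[
\Pr(|\eta'_1|+|\eta'_2|\ge k)=\sum_{j\ge k}4jc^2\rho^j\le4(1+\epsilon k)\rho^k,
\]
so these outcomes contribute $o(\alpha)$. For the remaining outcomes, we use
\[
\kappa(x_1-a)\kappa(x_2-b)\le c^2\rho^{d_m}e^{\epsilon(a-b)},\qquad
\sum_{a+b=s}e^{\epsilon(a-b)}p(a,b)\le\frac{\E e^{\epsilon D_s}}{1-\rho^2}.
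\]
The second inequality holds because $p(a,b)=\Pr(D_s\ge a-b)$ and $a-b$ has the parity of $D_s$. Summing over $|s-n/2-m|\le(1+\zeta)n/20$ and using \eqref{eq:mgf} gives
\[
\bar p(x)\le o(\alpha)+\{1+o(1)\}\,b_n\rho^{d_m}\frac n\mu I_\zeta(\mu m/n)\le\alpha
\]
for large $n$. By Lemma~\ref{lem:post}, $\bar p$ is nonincreasing in $x_1$ and nondecreasing in $x_2$. The test therefore rejects on each of the disjoint events
\[
\mathcal A_m=\{\eta_1+\eta_2=m,\ D_K+\eta_1-\eta_2\ge d_m\}.
\]

\emph{Step 2: their null probability.} For $j$ with the parity of $m$,
\[
\Pr(\eta_1+\eta_2=m,\ \eta_1-\eta_2=j)=c^2\rho^{\max\{|m|,|j|\}}.
\]
If $D_K\le\zeta n/40$ and $n$ is large, then $d_m-D_K\ge|m|$. The conditional probability of $\mathcal A_m$ given such a value of $D_K$ is $c^2\rho^{d_m-D_K}/(1-\rho^2)$. By \eqref{eq:mgf}, uniform integrability and \eqref{eq:dm},
\[
\Pr(\mathcal A_m)\ge\{1-o(1)\}\,b_n\rho^{d_m}=\{1-o(1)\}\frac{\alpha}{1+\zeta}\cdot\frac{\mu/n}{I_\zeta(\mu m/n)}.
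\]
Summing over $m$, the lower limit in the theorem is at least
\[
\frac1{1+\zeta}\int_{-(1-\zeta)\lambda}^{(1-\zeta)\lambda}\frac{d\xi}{I_\zeta(\xi)},
\]
which tends to $r(\lambda)$ as $\zeta\to0$.

Finally, $I_0(\xi)<2\lambda$ gives $r(\lambda)>1$, and $I_0(\xi)\le\sqrt{2\pi}$ gives $r(\lambda)\to\infty$. The expansion at zero follows from $I_0(\xi)=2\lambda\{1-\xi^2/2-\lambda^2/6+O(\lambda^4)\}$ for $|\xi|\le\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

\begin{proof}
Let $\nu_n^2=\theta(1-\theta)n/(n_1n_0)$, and let $\bar\Phi$ be the standard normal survival function. Define
\[
\varepsilon_n(s)=\sup_t\big|\Pr\{T(X_s)\ge t\}-\bar\Phi(t/\nu_n)\big|,\qquad
\bar G_n(t)=\E\,\bar\Phi\big(\{t-T(\bm\eta')\}/\nu_n\big).
\]
By the hypergeometric central limit theorem, $\varepsilon_n(s_n)\to0$ whenever $s_n/n\to\theta$. Since $\varepsilon_n\le1$, we also have $\E\varepsilon_n(s_n)\to0$ when $s_n$ is random and $s_n/n\to\theta$ in probability.

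On $\mathcal B$, we have $p(a,b)=\Pr\{T(X_{a+b})\ge T(a,b)\}$. Both $\bm\eta$ and $\bm\eta'$ are $o_P(n)$. Thus no clipping occurs in Lemma~\ref{lem:post} with probability tending to one, and the coordinate sum of $\tn-\bm\eta'$ is $n\theta+o_P(n)$. As $T$ is linear, it follows that $\E|\bar p(\tn)-\bar G_n(T(\tn))|\to0$.

Conditioning on the noise gives
\[
\sup_t\big|{\Pr}_K\{T(\tn)\ge t\}-\bar G_n(t)\big|\le\varepsilon_n(K).
\]
Taking $K=n_{11}+n_{01}$ proves the first claim. Since $\bar G_n$ is continuous and strictly decreasing, the same inequality shows that $\bar G_n(T(\tn))$ is asymptotically uniform under the sharp null.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:binom} and Corollary~\ref{cor:ci}}

\begin{proof}[Proof of Theorem~\ref{thm:binom}]
By \eqref{eq:Vbin}, $h_z=v_z$ for every $z$. Lemma~\ref{lem:mono} then gives
\[
h_{y_\sigma+e_2}[0,K)=v_{y_\sigma+e_2}[0,K)\le v_{y_\sigma}[0,K).
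\]
Every term of the sum in \eqref{eq:flux} is zero, so $\Pr(q(\tn)\le\alpha)\le\alpha$. Both claims follow from Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
We have $p(a,b)=\Pr\{\mathrm{Beta}(a,b+1)\le\theta\}$, so $\hat p(\tn)=\Pr(\Theta_L\le\theta\mid\tn)$. If $\theta<\theta_L$, then $\hat p(\tn)\le\alpha/2$, and this event has probability at most $\alpha/2$ by Theorem~\ref{thm:binom}. If $\theta>\theta_U$, then $\Pr(\Theta_U\ge\theta\mid\tn)\le\alpha/2$. That conditional probability is $\hat p$ with the two coordinates exchanged and $\theta$ replaced by $1-\theta$. The second event therefore also has probability at most $\alpha/2$.
\end{proof}

\end{document}
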